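\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}{Assumption}
\newcommand{\Lap}{\mathcal L}
\newcommand{\one}{\mathbf 1}
\newcommand{\ee}{\mathbf e}
\newcommand{\norm}[1]{\lVert#1\rVert}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\dist}{dist}

\title{Size-independent regions of attraction for a lossy multi-converter power system with small line currents or long lines}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We study networks of DC/AC converters under matching control, with DC-link, filter and lossy line dynamics, whose converters and lines are scaled copies of one design. Jouini and Sun showed that a steady state set satisfying an eigenvalue assumption attracts some neighborhood, which may depend on the network. We replace their assumption by a test on one polynomial in two variables. Under this test, all steady states with sufficiently small line currents have a common radius of attraction and a common overshoot bound in the maximum norm, whatever the number of converters. For arbitrary networks of bounded weighted degree, the test is taken over a complex disc. For identical units on graphs of at most quadratic growth, a real interval suffices. In both cases the test is necessary, up to boundary cases. For sufficiently long lines, under explicit damping and impedance conditions, the conclusion extends to line angles below an explicit, sharp limit.
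\end{abstract}

\section{INTRODUCTION}
Renewable generation replaces a few large machines by a great many converters. A stability guarantee for such a grid should tolerate a disturbance at every converter at once, and the tolerated amplitude should not vanish as the grid grows. Eigenvalues alone give no such guarantee.

{\em Literature review}: Matching control \cite{arghir} ties the frequency of a converter to its DC voltage. Jouini and Sun \cite[Thm.~IV.3]{js} consider a full-order network of such converters. They prove that a circle of steady states is locally asymptotically stable if the Jacobian has a simple zero eigenvalue and is otherwise stable. Their neighborhood comes from center manifold theory and compactness, with no control on its size.

Almost global stability with line dynamics is known for a different controller, dispatchable virtual oscillator control, under gain conditions that involve the network \cite{gross,subotic}. Certificates that scale to large networks are available for linearized models \cite{pates,saba,wang,hallinan}. They admit more heterogeneity than we do, but are small-signal results. First-order phase models can be treated in the maximum norm through a maximum principle or semicontraction \cite{db,delabays}. The full-order model has no such principle, and line losses obstruct the usual energy functions.

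The closest analytical results concern extended systems. Bramburger \cite{bram} uses random walks to treat localized perturbations of phase oscillators on infinite graphs. De Rijk \cite{derijk} proves stability of reaction-diffusion wave trains on the line against merely bounded perturbations. That proof uses spatial periodicity and diffusive decay of gradients, and neither is available uniformly over the networks considered here.

{\em Contributions}: We ask two questions. i) When are the radius of attraction and the overshoot independent of the network? ii) Can this be decided from the parameters of one converter and one line?

Theorem~\ref{thm:main} answers both, up to boundary cases, for small line currents and two families of networks. The bound on the currents does not depend on the network, and the eigenvalue assumption of \cite{js} becomes a conclusion. Theorem~\ref{thm:long} treats large angles across long lines. We know of no earlier result of this kind for a lossy full-order converter network. Uniformity is strictly stronger than the conclusion of \cite{js}. With the parameters used there, it holds on graphs of quadratic growth and fails on binary trees, although every tree satisfies the eigenvalue assumption at zero flow.

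The main step rewrites the slow part of the linearized dynamics, up to a third-order remainder, as an average of past values with nonnegative weights. This average defines a norm in which the quadratic terms are summable. Measuring a quadratic gradient term in this way is an idea of Koch and Tataru \cite{kt} and, in martingale form, of Tevzadze \cite{tev}. Our polynomial is a master stability function in the sense of \cite{pc}, and our second-order condition parallels Thom\'ee's condition for difference schemes \cite{thomee}.

{\em Paper organization}: Sections~\ref{sec:model} and~\ref{sec:ss} describe the model and its steady states. Section~\ref{sec:main} states the theorems and reduces stability to a linear estimate. Section~\ref{sec:lin} proves that estimate and completes the proofs. Section~\ref{sec:ex} gives an example.

{\em Notation}: We write $j=\sqrt{-1}$, $\one$ for the vector of ones, $e_1$ for the first unit vector and $\ee=\one\otimes e_1$. For a vector or matrix partitioned by nodes, $|\cdot|$ is the array of Euclidean norms of its blocks. Inequalities between arrays are entrywise. For power series, $\preceq$ compares coefficients, and absolute values in such comparisons are taken coefficientwise. The norm $\norm{\cdot}_\infty$ is the supremum over nodes, lines and, for signals, time; it also denotes the induced matrix norm. Constants $c>0$ and those implied by $\lesssim$ and $O(\cdot)$ do not depend on the network or the steady state.

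\section{Power system model under matching control}\label{sec:model}
Consider $n\ge2$ converters on a connected graph. Converter $k$ is a reference converter scaled by a rating $w_k>0$, and line $kl$ is a reference line with admittance scaled by $w_{kl}=w_{lk}>0$. Currents are measured per unit of rating. Put $a_{kl}=w_{kl}/w_k$ for neighbors, $a_{kl}=0$ otherwise, and $(\Lap u)_k=\sum_la_{kl}(u_k-u_l)$. With $dq$ vectors written as complex numbers, the dynamics are
\begin{equation}\label{eq:model}
\begin{aligned}
\dot\gamma_k&=\eta\tilde v_{dc,k},\\
C_{dc}\dot{\tilde v}_{dc,k}&=-K_p\tilde v_{dc,k}-\tfrac\mu2\re(e^{-j\gamma_k}i_k)+i^*_{dc,k},\\
L\dot i_k&=-Z_Ri_k+\tfrac\mu2e^{j\gamma_k}(v_{dc}^*+\tilde v_{dc,k})-v_k,\\
C\dot v_k&=-Z_Cv_k+i_k-p_k,\qquad p_k=\textstyle\sum_la_{kl}i_{kl},\\
L_\ell\dot i_{kl}&=-Z_\ell i_{kl}+v_k-v_l,\qquad i_{lk}=-i_{kl}.
\end{aligned}
\end{equation}
Here $\gamma_k$ is the modulation angle, $\tilde v_{dc,k}$ the DC voltage deviation, $i_k$ and $v_k$ the filter current and voltage, and $i^*_{dc,k}$ a constant input. The impedance terms are $Z_R=R+j\omega^*L$, $Z_C=G+j\omega^*C$ and $Z_\ell=R_\ell+j\omega^*L_\ell$. All parameters are positive and fixed, and $z$ denotes the state. For unit ratings this is the model of \cite{js}, after a quarter turn of the frame. We abbreviate
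\[
\xi=\tfrac14\mu^2v_{dc}^*,\quad \kappa=1+Z_RZ_C\ne0,\quad \Theta(\lambda)=\kappa^2Z_\ell+\lambda\kappa Z_R,\quad \tau=\max\{L/R,\,C/G,\,L_\ell/R_\ell\}.
\]

We consider two families of networks, each with a test set $\Lambda$.
\begin{itemize}
\item[(N)] $\mathfrak N(d)$, with $d>0$, consists of all networks with $\sum_la_{kl}\le d$ for every $k$. Here $\Lambda=\{\lambda\in\mathbb C:|\lambda-d|\le d\}$.
\item[(Q)] $\mathfrak Q(d,\nu)$, with an integer $d\ge2$ and $\nu\ge3d$, consists of all networks with unit ratings, degrees at most $d$, and at most $\nu r^2$ nodes in every graph ball of radius $r\ge1$. Here $\Lambda=[0,2d]$.
\end{itemize}
Case (Q) covers identical units placed in the plane with a minimal spacing and joined over bounded distances. In case (N), small $d$ corresponds to long lines.

\section{Characterization of the steady states}\label{sec:ss}
\subsection{Steady states and symmetry}
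Fix any angles $\gamma^*$ and set $\tilde v_{dc}=0$. The AC circuit is strictly dissipative, so it has a unique constant solution, and the DC equation then determines the input \cite[Lemma~III.1]{js}. We call the result a steady state $z^*$. Shifting all angles by a constant, and rotating all AC signals by the same constant, gives a circle $\mathcal S(z^*)$ of steady states. If all angles agree, then the line currents vanish, and we speak of {\em zero flow}.

Let $(\hat i_k,\hat v_k,\hat p_k)=e^{-j\gamma_k}(i_k,v_k,p_k)$. Together with $\gamma_k$ and $\tilde v_{dc,k}$, these variables obey a closed system. Angles and neighbors enter its right-hand side only through
\begin{equation}\label{eq:p}
L_\ell\dot{\hat p}_k=-(Z_\ell+jL_\ell\eta\tilde v_{dc,k})\hat p_k+\sum_la_{kl}\big(\hat v_k-e^{j(\gamma_l-\gamma_k)}\hat v_l\big).
\end{equation}
The other equations are affine, apart from products of $\tilde v_{dc,k}$ with $\hat i_k$ and $\hat v_k$. At a steady state,
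\begin{equation}\label{eq:ss}
\hat v_k^*=v^0-Z_R\hat p_k^*/\kappa,\qquad \hat i_k^*=Z_C\hat v_k^*+\hat p_k^*,\qquad p^*=\Lap v^*/Z_\ell,\qquad v^0:=\mu v_{dc}^*/(2\kappa).
\end{equation}
Let $y_k=(\theta_k,x_k)\in\mathbb R\times\mathbb R^7$ be the deviation of $\gamma_k$ and $(\tilde v_{dc,k},\hat i_k,\hat v_k,\hat p_k)$ from $z^*$. If the AC values of $z^*$ are $O(1)$, then Taylor's formula gives
\begin{equation}\label{eq:y}
\dot y=Jy+\mathcal N(y),\qquad J\ee=0,\qquad |\mathcal N_k(y)|\lesssim\mathcal E_k(y):=|x_k|^2+\sum_la_{kl}|y_l-y_k|^2
\end{equation}
for $\norm y_\infty\le1$, with $\norm J_\infty\lesssim1$. This vector field is invariant under translation along $\ee$.

\subsection{The characteristic polynomial}
At zero flow, the sum in \eqref{eq:p} linearizes to $\Lap(\hat v-\hat v^*+jv^0\theta)$. Hence $J=I\otimes A_0+\Lap\otimes A_1$ with fixed real $8\times8$ matrices and $A_0e_1=0$. Define
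\[
A(\lambda)=A_0+\lambda A_1,\qquad \chi(s,\lambda)=\det(s-A(\lambda)).
\]
To compute $\chi$, let $z_R=R+L(s\pm j\omega^*)$, $z_C=G+C(s\pm j\omega^*)$, $z_\ell=R_\ell+L_\ell(s\pm j\omega^*)$ and
\[
\Delta_\pm=z_\ell(1+z_Rz_C)+\lambda z_R,\quad Y_\pm=\frac{z_Cz_\ell+\lambda}{\Delta_\pm},\quad g_1=\frac{Y_++Y_-}2,\quad g_2=\frac{Y_+-Y_-}{2j}.
\]
In the common frame, the converter voltage varies by $\frac\mu2(\tilde v_{dc}+jv_{dc}^*\theta)$ and drives the admittance $Y_+$. Thus $\re\hat i$ varies by $\frac\mu2\big(g_1\tilde v_{dc}+v_{dc}^*(g_2(0,0)-g_2)\theta\big)$. A Schur complement gives
\begin{equation}\label{eq:chi}
\chi=\frac{\Delta_+\Delta_-F}{C_{dc}(LCL_\ell)^2},\qquad F(s,\lambda)=s\Big(C_{dc}s+K_p+\frac{\mu^2}4g_1(s,\lambda)\Big)+\eta\xi\big(g_2(0,0)-g_2(s,\lambda)\big).
\end{equation}

\section{Uniform local synchronization of the multi-converter power system}\label{sec:main}
\subsection{Preliminaries}
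\begin{definition}[Uniform stability]\label{def}
A collection of steady states, on possibly different networks, is {\em uniformly stable} if there are $\varepsilon,M>0$ such that every member $z^*$ has the following properties.
\begin{itemize}
\item[(i)] The Jacobian has a simple zero eigenvalue, and its other eigenvalues have negative real parts.
\item[(ii)] If $\norm{z(0)-z^*}_\infty\le\varepsilon$, then $\norm{z(t)-z^*}_\infty\le M\norm{z(0)-z^*}_\infty$ for all $t\ge0$, and $z(t)$ converges exponentially to a point of $\mathcal S(z^*)$. The rate may depend on the member.
\end{itemize}
\end{definition}
By symmetry, (ii) then holds at every point of $\mathcal S(z^*)$.

Fix $T>0$ and $\alpha\in(0,1)$. A {\em delayed average} is a series $Q(\zeta)=\sum_{m\ge0}Q_m\zeta^m$ of nonnegative $n\times n$ matrices such that $Q(1)$ is stochastic and irreducible and $Q_0\one\le(1-\alpha)\one$. It acts on bounded Borel signals on $\mathbb R$, with $\zeta$ the delay by $T$. We define the possibly infinite norm
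\[
\norm g_Q=\Big\lVert\sum_{m\ge0}Q^m|g|\Big\rVert_\infty .
\]
It is monotone and invariant under time shifts. Hence convolution with a scalar measure has operator norm at most the total variation of that measure.

\begin{lemma}\label{lem:Q}
Let $Q$ be a delayed average.
\begin{itemize}
\item[(a)] $\norm g_\infty\le\norm g_Q\le\alpha^{-1}\sup_t\sum_{m\in\mathbb Z}\norm{g(t-mT)}_\infty$.
\item[(b)] A series with nonnegative coefficients that commutes with $Q$ and is stochastic at $\zeta=1$ has operator norm at most $1$. For $0<\zeta_0<1$ and $q\ge0$, the constant matrix $Q(\zeta_0)^q$ has operator norm at most $(1-\zeta_0)^{-1}$.
\item[(c)] If $\norm g_Q<\infty$, then $\liminf_{t\to\infty}\norm{g(t)}_\infty=0$.
\item[(d)] Let $\phi:\mathbb R\to\mathbb R^n$ be bounded and tend to $0$ at $-\infty$, and let $f=(I-Q)\phi$ have finite norm. Then $\phi=\sum_mQ^mf$ and
\[
\norm\phi_\infty\le\norm f_Q,\qquad\norm\Gamma_Q\le3\norm f_Q^2,\qquad\Gamma_k(t):=\sum_{m,l}(Q_m)_{kl}\big(\phi_l(t-mT)-\phi_k(t)\big)^2 .
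\]
\end{itemize}
\end{lemma}
\begin{proof}
Regard $Q$ as a Markov chain on pairs (node, time). At each step, time decreases with probability at least $\alpha$. The expected number of visits to any given time is thus at most $1/\alpha$, which gives (a).

The first part of (b) follows by commuting the series with $\sum_mQ^m$. In particular $Q^q$, and hence each of its coefficients, has norm at most $1$. Summing against $\zeta_0^m$ gives the second part.

If (c) failed, then $(I+Q(\frac12))^n|g|$ would have finite norm, while all its components stayed above a positive constant for large $t$. This is impossible, since $Q^m$ applied to $\one$ times the indicator of $[t_0,\infty)$ tends to $\one$ as $t\to\infty$, for every $m$.

For (d), time tends to $-\infty$ along the chain, so $Q^m\phi\to0$ pointwise. This gives the series and the first bound. Expanding the square gives $\Gamma=Q\phi^2-\phi^2+2\phi f$. Telescoping yields $\sum_mQ^m\Gamma\le\norm\phi_\infty^2+2\norm\phi_\infty\norm f_Q$.
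\end{proof}

\subsection{Uniform asymptotic stability}
If the partial derivatives $\chi_s$ and $\chi_\lambda$ are nonzero at $(0,0)$, then the zeros of $\chi$ near that point form a curve
\[
\lambda=-\psi(s),\qquad\psi(s)=\psi_1s+\tfrac12\vartheta\psi_1^2s^2+O(s^3),
\]
with real numbers $\psi_1\ne0$ and $\vartheta$. Equivalently,
\begin{equation}\label{eq:root}
\psi_1s=-\lambda-\tfrac12\vartheta\lambda^2+O(\lambda^3).
\end{equation}

\begin{assumption}\label{ass}
\leavevmode
\begin{itemize}
\item[(A1)] The only zero of $\chi$ with $\re s\ge0$ and $\lambda\in\Lambda$ is $(0,0)$.
\item[(A2)] $\chi_s(0,0)\chi_\lambda(0,0)\ne0$.
\item[(A3)] In case (N) only, $d\vartheta<1$.
\end{itemize}
\end{assumption}
Taking small $\lambda>0$ in \eqref{eq:root} shows that $\psi_1>0$. Proposition~\ref{prop:explicit} below verifies the assumption from explicit inequalities.

\begin{theorem}[Small line currents]\label{thm:main}
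Let $\mathfrak F$ be $\mathfrak N(d)$ or $\mathfrak Q(d,\nu)$, with its set $\Lambda$.
\begin{itemize}
\item[(a)] Under Assumption~\ref{ass}, there is $\delta>0$ such that the steady states with $\max_{kl}|i_{kl}^*|\le\delta$, over all networks in $\mathfrak F$, are uniformly stable.
\item[(b)] Conversely, suppose that the zero-flow states over $\mathfrak F$ are uniformly stable. Then $\chi$ has no zero with $\re s>0$ and $\lambda\in\Lambda$. In case (N), if (A2) holds, then also $d\vartheta\le1$.
\end{itemize}
\end{theorem}

\begin{theorem}[Long lines]\label{thm:long}
Suppose that $K_p>\eta\xi\tau/R$ and $\varphi:=\arg(\kappa^2Z_\ell)\in(0,\pi)$. For every $0\le\gamma_0<\min\{\varphi,\pi-\varphi\}$ there is $d>0$ such that the steady states with $|\gamma_k^*-\gamma_l^*|\le\gamma_0$ (modulo $2\pi$) on every line, over all networks in $\mathfrak N(d)$, are uniformly stable. For $\gamma_0>\min\{\varphi,\pi-\varphi\}$ there is no such $d$.
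\end{theorem}

The nonlinear part of both proofs is the following statement.

\begin{proposition}\label{prop:nl}
Consider a collection of steady states over $\mathfrak N(d)$ with uniformly bounded AC values. Suppose that each $J$ in \eqref{eq:y} has the spectral property (i). Suppose also that each member has a delayed average $Q$, with common $\alpha$ and $T$, such that
\begin{equation}\label{eq:gain}
\norm y_\infty^2+\norm{\mathcal E(y)}_Q\lesssim\norm h_Q^2
\end{equation}
whenever $h$ is bounded with compact support, $\dot y=Jy+h$, and $y$ vanishes near $-\infty$. Then the collection is uniformly stable.
\end{proposition}
\begin{proof}
Let $y$ solve \eqref{eq:y} with small $\varepsilon_0=\norm{y(0)}_\infty$. For integers $q\ge0$ put
\[
\Upsilon_q=\sup_{0\le t\le q}\norm{y(t)}_\infty^2+\norm{1_{[0,q]}\mathcal E(y)}_Q .
\]
Extend $y|_{[0,q]}$ by $(1+t)y(0)$ on $[-1,0]$, by zero before, and by the linear flow after $q$. The corresponding input $h$ is $O(\varepsilon_0)$ on $[-1,0)$, equals $\mathcal N(y)$ on $[0,q]$, and vanishes elsewhere. While $\Upsilon_q$ is small,
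\[
\Upsilon_0\le c_1\varepsilon_0^2,\qquad\Upsilon_q\le c_1(\varepsilon_0^2+\Upsilon_q^2),\qquad\Upsilon_{q+1}\le c_2\Upsilon_q .
\]
All three bounds use Lemma~\ref{lem:Q}(a). The second also uses \eqref{eq:y} and \eqref{eq:gain}, and the third uses Gr\"onwall's inequality on $[q,q+1]$. If $\Upsilon_q\le2c_1\varepsilon_0^2$ and $\varepsilon_0$ is below a uniform threshold, then the third bound makes $\Upsilon_{q+1}$ small and at most $1/(2c_1)$. The second then gives $\Upsilon_{q+1}\le2c_1\varepsilon_0^2$. By induction this holds for all $q$.

By Lemma~\ref{lem:Q}(c) and connectedness, $y(t)$ comes arbitrarily close to the line $\mathbb R\ee$. In the quotient by this line, the origin has a Hurwitz linearization. Thus $y(t)$ converges exponentially in the quotient. Since $\dot\theta=\eta\tilde v_{dc}$, the angles converge exponentially too.

Near $z^*$, the change between the local and the common frame is uniformly Lipschitz in both directions. Each line current is a stable first-order filter of $v_k-v_l$. This proves (ii). Finally, the linearized map $z\mapsto y$ intertwines the Jacobian of \eqref{eq:model} with $J$. Its kernel consists of circulating line currents, with eigenvalues $-R_\ell/L_\ell\pm j\omega^*$. Zero is an eigenvalue by symmetry, so (i) follows.
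\end{proof}

\section{Conditions for the uniform stability of the linearized system}\label{sec:lin}
\subsection{Linear networks with a symmetry}
In this subsection, $A_0$ and $A_1$ are any real square matrices such that $A_0e_1=0$ and $\chi$ satisfies Assumption~\ref{ass}. In case (N), the weights $a_{kl}\ge0$ may form any strongly connected directed graph with $\sum_la_{kl}\le d$. The {\em data} are $A_0$, $A_1$, $d$ and, in case (Q), $\nu$. Constants depend only on the data, unless stated otherwise.

In case (N), fix $\bar d>d$ with $\bar d\vartheta<1$. In case (Q), let $\bar d=2d$. The matrix $P=I-\Lap/\bar d$ is stochastic, and $P\ge cI$. For $0<r<1$ define
\[
W(r)=\sum_{m\ge0}r^mP^m,\qquad\norm K_r=\inf\Big\{\sum_{m\ge0}c_mr^{-m}:\ c_m\ge0,\ |K|\le\sum_{m\ge0}c_mP^m\Big\}.
\]
This norm is submultiplicative, is nonincreasing in $r$, and dominates $\norm K_\infty$. Moreover $|K|\le\norm K_rW(r)$, and $\norm{W(r')}_r\le(1-r'/r)^{-1}$ for $r'<r$.

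Let $(\nabla u)_k=(\sum_lP_{kl}|u_l-u_k|^2)^{1/2}$. Summing increments along the walk $P$ gives $\sum_l(P^m)_{kl}|u_l-u_k|\le\sum_{q<m}(P^q\nabla u)_k$. Therefore
\begin{equation}\label{eq:grad}
K\one=0\quad\Longrightarrow\quad|Ku|\le(1-r)^{-1}\norm K_r\,W(r)\nabla u .
\end{equation}

\begin{proposition}\label{prop:lin}
Let $J=J^0+E$, where $J^0=I\otimes A_0+\Lap\otimes A_1$, $E$ is real, $E\ee=0$ and $\norm E_{1/2}\le\delta$. If $\delta$ is below a threshold depending only on the data, then $J$ has property (i). Moreover, there is a delayed average $Q$, with $\alpha$ and $T$ depending only on the data, for which \eqref{eq:gain} holds and $\norm{W(\frac12)g}_Q\lesssim\norm g_Q$.
\end{proposition}

We prepare the proof with two lemmas. Let $\Phi_{kl}(r)$ be the generating function of the hitting time of $l$ for the walk $P$ started at $k$. It has nonnegative coefficients, $\Phi_{ll}=1$, and $W_{kl}=\Phi_{kl}W_{ll}$.

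\begin{lemma}\label{lem:graph}
\leavevmode
\begin{itemize}
\item[(a)] For every open $\Omega\supset\Lambda$ there are $r<1$ and $c_\Omega$ such that $\norm{f(\Lap)}_r\le c_\Omega\sup_\Omega|f|$ for all networks and all analytic matrix functions $f$ on $\Omega$.
\item[(b)] In case (Q), $W_{ll}(1-1/N)/\big(N^2(P^{4N})_{ll}\big)\to0$ as $N\to\infty$, uniformly in the network and in $l$.
\end{itemize}
\end{lemma}
\begin{proof}
(a) The spectrum of $\Lap$ lies in $\Lambda$. By Cauchy's formula, it suffices to show that on each compact set disjoint from $\Lambda$ we have $|(\lambda-\Lap)^{-1}|\lesssim W(r')$ for some $r'<1$.

In case (N), let $|\lambda-d|\ge d+\epsilon$. Expanding in powers of $dI-\Lap\ge0$ gives $|(\lambda-\Lap)^{-1}|\le(\epsilon+\Lap)^{-1}=(\bar d+\epsilon)^{-1}W(\bar d/(\bar d+\epsilon))$.

In case (Q), $\Lap$ is symmetric. The function $x\mapsto1/(\lambda-x)$ is approximated on $[0,2d]$ by polynomials at a geometric rate, so $|(\lambda-\Lap)^{-1}|_{kl}\lesssim\varrho^{\dist(k,l)}$ for some $\varrho<1$, as in \cite{dms}. The vector $u=\Phi_{\cdot l}(r)$ minimizes
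\begin{equation}\label{eq:cap}
u^\top(I-rP)u=(1-r)\sum_ku_k^2+\frac r{2d}\sum_{\text{lines }kk'}(u_k-u_{k'})^2
\end{equation}
subject to $u_l=1$, and the minimum is $1/W_{ll}(r)$. Test with $u_k=\max\{0,1-\log(1+\dist(k,l))/\log m\}$. Summing over dyadic annuli shows that the minimum is $\lesssim(1-r)m^2+1/\log m$ for every $m\ge2$. It thus tends to zero uniformly as $r\to1$. By \eqref{eq:cap}, $\Phi_{kl}(r)\ge\varrho$ for all neighbors $k,l$ once $r$ is close to $1$. The strong Markov property along a shortest path then gives $W_{kl}(r)\ge\Phi_{kl}(r)\ge\varrho^{\dist(k,l)}$ for all $k,l$.

(b) Let $r=1-1/N$ and $u=\Phi_{\cdot l}(r)$. If $u\ge\frac12$ everywhere, then \eqref{eq:cap} is at least $n/(4N)$. Otherwise let $m$ be the distance from $l$ to the nearest node with $u<\frac12$. A shortest path to that node contributes at least $m/(4N)+r/(8dm)\gtrsim N^{-1/2}$. Hence $W_{ll}(r)\lesssim\max\{N/n,\sqrt N\}$.

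Since $P$ is symmetric and positive semidefinite, $(P^m)_{ll}$ is nonincreasing in $m$ and at least $1/n$. The Carne--Varopoulos bound \cite{carne} for a symmetric stochastic matrix states that $(P^m)_{lk}\le2\exp(-\dist(k,l)^2/(2m))$. By the growth bound, for large $N$ at least half the mass of row $l$ of $P^{2N}$ lies within distance $N^{3/5}$ of $l$. By Cauchy--Schwarz, $(P^{4N})_{ll}=\sum_k(P^{2N})_{lk}^2\gtrsim N^{-6/5}$. The ratio in (b) is therefore $O(N^{-3/10})$.
\end{proof}

Call a matrix function $K(s)$ {\em tame} if it is analytic, real for real $s$, and satisfies $\norm{K(s)}_r\lesssim1$ on a disc $|s|\le s_0$, where $r<1$ and $s_0>0$ depend only on the data. Sums and products of tame functions are tame. If a tame $K$ vanishes to order $q\le3$ at $0$, then $K/s^q$ is tame by the maximum principle.

From now on,
\[
\zeta=e^{-sT},\qquad b=1-\alpha+\alpha\zeta,\qquad B=b^3,\qquad T=\psi_1/(3\alpha\bar d).
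\]
We take $\alpha=1/(4-3\bar d\vartheta)\in(0,1)$ in case (N), and $\alpha=\frac12$ in case (Q). Comparing
\[
\log B=-\frac{\psi_1s}{\bar d}+\frac{1-\alpha}{3\alpha}\,\frac{\psi_1^2s^2}{2\bar d^2}+O(s^3),\qquad
\log\Big(1+\frac\psi{\bar d}\Big)=\frac{\psi_1s}{\bar d}-(1-\bar d\vartheta)\frac{\psi_1^2s^2}{2\bar d^2}+O(s^3)
\]
shows that
\begin{equation}\label{eq:match}
B(1+\psi/\bar d)=1+\beta B(1-B)^2+O(s^3)
\end{equation}
for a real constant $\beta$, and that $\beta=0$ in case (N).

\begin{lemma}[Reduction to a delayed average]\label{lem:nf}
For $J$ as in Proposition~\ref{prop:lin} and small $\delta$, there are tame $X,Z,H,V,\mathcal R$ and a delayed average $Q=bQ'$, with $Q'\succeq0$ and $Q\succeq cBP$, such that
\begin{gather}
I=XZ+H(s-J),\qquad X(0)\one=\ee,\label{eq:nf1}\\
\big(I-Q-(1-\zeta)^3\mathcal R\big)Z=V(s-J).\label{eq:nf2}
\end{gather}
Here $H(s-J)$ and $V(s-J)$ are matrix products. For every $r<1$ there are $\delta_r,c_r>0$, depending only on $r$ and the data, such that $\norm{W(r)g}_Q\le c_r\norm g_Q$ whenever $\delta\le\delta_r$.
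\end{lemma}
\begin{proof}
{\em Step 1: one variable per node.} By (A1) and (A2), for small $s$ the only zero of $\chi(s,\cdot)$ in a fixed neighborhood of $\Lambda$ is the simple zero $-\psi(s)$. The adjugate of $s-A(-\psi)$ has rank one, since its trace is $\chi_s\ne0$. Hence
\[
(s-A(\lambda))^{-1}=\frac{\mathsf r(s)\mathsf l(s)^\top}{\lambda+\psi(s)}+H^0(s,\lambda)
\]
with analytic $\mathsf r,\mathsf l,H^0$, real for real arguments, where $\mathsf r(0)=e_1$ and $\mathsf l^\top(s-A(-\psi))=0$. Let these vectors act nodewise, and put $Z=-I\otimes\mathsf l^\top A_1$ and $H^0=H^0(s,\Lap)$. Then $H^0$ is tame by Lemma~\ref{lem:graph}(a), and
\[
\mathsf l^\top(s-J^0)=(\psi+\Lap)Z,\qquad I=\mathsf rZ+H^0\cdot(s-J^0).
\]
Substitute $s-J^0=(s-J)+E$. For small $\delta$, the functions $X=(I-H^0E)^{-1}\mathsf r$ and $H=(I-H^0E)^{-1}H^0$ are tame. They satisfy \eqref{eq:nf1}, where $X(0)\one=\ee$ follows from $E\ee=0$. Inserting \eqref{eq:nf1} to the right of $\mathsf l^\top E$ gives
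\begin{equation}\label{eq:scalar}
(\psi+\Lap-D)Z=\mathsf l^\top(I+EH)(s-J),\qquad D=\mathsf l^\top EX .
\end{equation}
We have $D(0)\one=0$ and $|D(s)|\lesssim\delta W(r_0)$ for a fixed $r_0<1$.

{\em Step 2: assigning delays to $D$.} Write $\equiv$ for equality up to $O(s^3)$. Split $D=\sum_mD_m$ entrywise in proportion to $r_0^mP^m$, so that $|D_m(s)|\lesssim\delta r_0^mP^m$. Let $\Pi_m$ be the Taylor polynomial of degree two, in $\zeta$ at $\zeta=1$, of $b^{2-3m}D_m/\bar d$. The three coefficients of $b^2$ are positive, and $P^m\lesssim P^{m+1}$. Cauchy's estimates therefore give
\[
|\Pi_m|\preceq O(\delta)(1+m)^2r_0^m\,b^2P^{m+1}.
\]
The series $\tilde D=b\sum_mB^m\Pi_m$ is tame, and $\tilde D\equiv BD/\bar d$.

{\em Step 3: the second-order mismatch.} Let $\rho=1-1/N>r_0$ with an integer $N\ge2$, and put $Q^\circ=(1-\rho)BP\,W(\rho B)$. Then $W(\rho B)(I-BP)=I-Q^\circ$. In case (N), set $\Xi=0$. In case (Q), set
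\[
\Xi_{kl}=\Phi_{kl}(\rho B)\,W_{ll}(\rho)\,\frac{(1-B^N)^3}{N^3(1-B)} .
\]
This function is tame, and $\Xi\equiv(1-B)^2W(\rho B)$. As a polynomial in $B$, the quotient $(1-B^N)^3/(1-B)$ has degree below $3N$ and coefficients of modulus at most $2$. The corresponding coefficients of $W_{ll}(\rho B)$ are at least $(P^{4N})_{ll}/64$. Hence
\[
|\Xi_{kl}|\preceq\frac{128\,W_{ll}(\rho)}{N^2(P^{4N})_{ll}}\,(1-\rho)W_{kl}(\rho B).
\]
By Lemma~\ref{lem:graph}(b), we can fix $N$, depending only on the data, so that $|\beta b^2\Xi|\preceq\frac14Q^\circ/b$.

{\em Step 4: positivity.} Define
\[
Q=Q^\circ-\beta B\,\Xi+W(\rho B)\tilde D .
\]
Since $W(\rho B)(\rho BP)^m\preceq W(\rho B)$ and $r_0<\rho$, Step 2 gives
\begin{equation}\label{eq:dom}
|W(\rho B)\tilde D/b|\preceq O(\delta)\,Q^\circ/b .
\end{equation}
For small $\delta$, it follows that $Q'=Q/b\succeq\frac12Q^\circ/b$. In particular $Q\succeq cBP$. At $\zeta=1$ we have $\Xi=0$ and $\tilde D\one=0$, so $Q(1)\one=\one$. Thus $Q$ is a delayed average. By \eqref{eq:match},
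\[
\bar d^{-1}B\,W(\rho B)(\psi+\Lap-D)\equiv I-Q .
\]
Both sides are tame, so they differ by $(1-\zeta)^3$ times a tame function. Now \eqref{eq:scalar} gives \eqref{eq:nf2}.

{\em Step 5: the bound on $W(r)$.} Evaluate all series at a real $\zeta_0\in(0,1)$. There $|\Xi|\le N(1-B)^2W(\rho B)$. With \eqref{eq:dom}, this shows that for any $t\in(0,1)$ we have $\zeta_0Q(\zeta_0)\ge tQ^\circ(\zeta_0)$, once $\zeta_0$ is close to $1$ and $\delta$ is small. With $\rho'=\rho+t(1-\rho)$,
\[
\sum_{q\ge0}\zeta_0^qQ(\zeta_0)^q\ge\sum_{q\ge0}t^qQ^\circ(\zeta_0)^q=I+t(1-\rho)BP\,W(\rho'B).
\]
Choose $t$ and $\zeta_0$ so that $\rho'B\ge r$. The right side then dominates a fixed positive multiple of $W(r)$. By Lemma~\ref{lem:Q}(b), the left side has operator norm at most $(1-\zeta_0)^{-2}$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:lin}]
{\em Step 1: spectrum.} Let $\epsilon>0$. By (A1), the function $(1+|s|)(s-A(\lambda))^{-1}$ is bounded for $\re s\ge0$, $|s|\ge\epsilon$ and $\lambda$ in a neighborhood of $\Lambda$. Lemma~\ref{lem:graph}(a) and a Neumann series give
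\begin{equation}\label{eq:high}
\norm{(s-J)^{-1}}_{r_1}\le c_\epsilon/(1+|s|)\qquad(\re s\ge0,\ |s|\ge\epsilon)
\end{equation}
for some $r_1<1$ and all small $\delta$, both depending on $\epsilon$.

For $\re s\ge0$ we have $\norm{Q(\zeta)}_\infty^2\le|b|^2\le1-\alpha(1-\alpha)|1-\zeta|^2$. Hence $\mathcal A=I-Q-(1-\zeta)^3\mathcal R$ is invertible for $\re s\ge0$ and $0<|s|\le\epsilon$, if $\epsilon$ is small in terms of the data. Wherever $\mathcal A$ is invertible, \eqref{eq:nf1} and \eqref{eq:nf2} give
\[
(s-J)^{-1}=X\mathcal A^{-1}V+H .
\]
Let $\pi$ be the stationary distribution of $Q(1)$. The adjugate of $\mathcal A(0)$ is a nonzero multiple of $\one\pi^\top$, and $\pi^\top\mathcal A'(0)\one=T\sum_mm\,\pi^\top Q_m\one>0$. So $\mathcal A^{-1}$ has a simple pole at $0$ with a residue of rank one. Since $J\ee=0$, the same is true of $(s-J)^{-1}$. This proves (i).

{\em Step 2: multipliers.} Put $[g]=\norm{\,|g|^2}_Q^{1/2}$. This is a norm, and $\norm g_\infty\le[g]\le\norm g_Q$. Suppose that a Fourier multiplier $K(\omega)$ satisfies $\int(\norm K_r+\norm{K''}_r)\,d\omega\lesssim1$. Then its kernel is entrywise $\lesssim(1+t^2)^{-1}W(r)$. For $\delta\le\delta_r$, it is therefore bounded for $\norm\cdot_Q$. By Cauchy--Schwarz it is also bounded for $[\,\cdot\,]$.

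Let $\sigma$ be smooth and even, equal to $1$ on $[-1,1]$ and supported in $[-2,2]$. Put $\sigma_\epsilon(\omega)=\sigma(\omega/\epsilon)$. On signals with spectrum in $[-s_0/4,s_0/4]$, a tame $K$ acts as $\sigma_{s_0/4}(\omega)K(j\omega)$. It is thus bounded in both norms. The multiplier $\sigma_\epsilon$ is bounded in both norms, independently of $\epsilon$.

{\em Step 3: low frequencies.} Let $y,h$ be as in \eqref{eq:gain}. By Step 1, $y$ is bounded and $\dot y$ decays exponentially. For $\epsilon\le s_0/8$, put $\phi=Z\sigma_\epsilon y$ and $f=(I-Q)\phi$. The signal $\phi$ is real and bounded, and tends to $0$ at $-\infty$. By \eqref{eq:nf2},
\[
f=V\sigma_\epsilon h+\mathcal R\,(1-\zeta)^3\phi .
\]
Both terms decrease rapidly as $|t|\to\infty$, so $\norm f_Q<\infty$ by Lemma~\ref{lem:Q}(a). Since $\sigma_{2\epsilon}\phi=\phi$, Lemma~\ref{lem:Q}(d) gives
\[
(1-\zeta)^3\phi=\sum_{m\ge0}\big(\sigma_{2\epsilon}(1-\zeta)^3b^m\big)(Q')^mf .
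\]
By Lemma~\ref{lem:Q}(b), $\norm{(Q')^mf}_Q\le\norm f_Q$. The kernel of $\sigma_{2\epsilon}(1-\zeta)^3$ has $L^1$ norm $O(\epsilon^3)$. The binomial distribution is unimodal, so the coefficients of $(1-\zeta)b^q$ have absolute sum twice the largest coefficient of $b^q$, which is $O((1+q)^{-1/2})$. Splitting $b^m$ into three factors, we obtain
\[
\norm{(1-\zeta)^3\phi}_Q\lesssim\sum_{m\ge0}\min\{\epsilon^3,(1+m)^{-3/2}\}\norm f_Q\lesssim\epsilon\norm f_Q .
\]
Thus $\norm f_Q\lesssim\norm h_Q+\epsilon\norm f_Q$, with a constant independent of $\epsilon$ and of small $\delta$. Fix $\epsilon$ so that the last term is absorbed. Lemma~\ref{lem:Q}(d) then bounds $\norm\phi_\infty^2+\norm\Gamma_Q$ by $O(\norm h_Q^2)$.

From $Q\succeq cBP$ and Jensen's inequality, $\Gamma_k\gtrsim\sum_lP_{kl}(B\phi_l-\phi_k)^2$. The term $l=k$ gives $((1-B)\phi)^2\lesssim\Gamma$. It follows that $(\nabla\phi)^2\lesssim\Gamma+P\Gamma$. Since $P\le2W(\frac12)$,
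\begin{equation}\label{eq:phi}
\norm\phi_\infty+[(1-B)\phi]+[\nabla\phi]\lesssim\norm h_Q .
\end{equation}

{\em Step 4: reconstruction.} With $\epsilon$ now fixed, reduce $\delta$ so that \eqref{eq:high} holds and $\delta\le\delta_{r_1}$. By \eqref{eq:nf1},
\[
y=X\phi+H\sigma_\epsilon h+(1-\sigma_\epsilon)(j\omega-J)^{-1}h .
\]
Subtract from the last multiplier the scalar $(1+j\omega)^{-1}$, whose kernel is integrable. By \eqref{eq:high} and the resolvent identity, the difference and its first two derivatives are $O((1+\omega^2)^{-1})$ in $\norm\cdot_{r_1}$. So the last two terms are $O(\norm h_Q)$ in $\norm\cdot_Q$.

Write $X=I\otimes e_1+X_0+(1-B)X_1$, where $X_0=X(0)-I\otimes e_1$ and $X_1$ is tame. Since $X_0\one=0$, the bounds \eqref{eq:grad} and \eqref{eq:phi} show that $y=\phi\otimes e_1+\tilde y$ with $[\tilde y]\lesssim\norm h_Q$. Finally,
\begin{equation}\label{eq:E}
\mathcal E(y)\lesssim(\nabla\phi)^2+|\tilde y|^2+P|\tilde y|^2,
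\end{equation}
and \eqref{eq:gain} follows.
\end{proof}

\subsection{Application to the multi-converter system}
\begin{proof}[Proof of Theorem~\ref{thm:main}]
(a) If the line currents are at most $\delta$, then $|\hat p_k^*|\le d\delta$. By \eqref{eq:ss}, $\hat v_k^*$ and $\hat i_k^*$ are within $O(\delta)$ of their zero-flow values. On each line $|v_k^*-v_l^*|\le|Z_\ell|\delta$. As $v^0\ne0$, this gives $|e^{j(\gamma_l^*-\gamma_k^*)}-1|\lesssim\delta$. By \eqref{eq:p}, $E=J-J^0$ satisfies $|E|\lesssim\delta P$, and $E\ee=0$. Propositions~\ref{prop:lin} and~\ref{prop:nl} apply.

(b) Call $\lambda\ne0$ {\em visible} if for every $q$ there are a network in the family, a node $o$, and a vector $u$ with all $|u_k|=1$, such that $(\Lap u)_k=\lambda u_k$ whenever $\dist(k,o)\le q$. We claim that $A(\lambda)$ then has no eigenvalue with positive real part.

Differentiating (ii) at $\gamma^*=0$ bounds the linearized flow uniformly, and hence also its complexification. Let $a\in\mathbb C^8$, with $\hat p$-component $a_p$. Initialize converter $k$ with the other components of $u_ka$, and line $kl$ with $(u_k-u_l)a_p/\lambda$. Then $y_k(0)=u_ka$ within distance $q$ of $o$, so $(J^my(0))_o=u_oA(\lambda)^ma$ for $m\le q$. Since $\norm J_\infty\lesssim1$, we may let $q\to\infty$ in the exponential series. This shows that $e^{tA(\lambda)}a$ is bounded for $t\ge0$, and proves the claim. By continuity of eigenvalues, the claim extends to limits of visible points.

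In case (N), take long paths with $w_k=(a_+/a_-)^k$ and $w_{k,k+1}=a_+w_k$, where $a_\pm>0$ and $a_++a_-=d$. The vector $u_k=e^{jk\omega}$ makes
\begin{equation}\label{eq:ellipse}
\lambda=a_+(1-e^{j\omega})+a_-(1-e^{-j\omega})
\end{equation}
visible, and these points are dense in the disc.

In case (Q), take a long row of layers of $\lfloor d/2\rfloor$ nodes each, and join consecutive layers completely. If $d$ is odd, take two copies and join corresponding nodes. Balls of radius $r\ge1$ have at most $d(2r+1)\le\nu r^2$ nodes. Let $u=e^{jk\omega}$ on layer $k$, with equal or opposite signs on the two copies. This makes all of $(0,2d]$ visible.

Finally, assume (A2). The absence of unstable zeros gives $\psi_1>0$. Substituting \eqref{eq:ellipse} into \eqref{eq:root} gives
\begin{equation}\label{eq:curv}
\psi_1\re s=\tfrac12\big(\vartheta(a_+-a_-)^2-(a_++a_-)\big)\omega^2+O(\omega^3).
\end{equation}
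In case (N), the boundary circle $a_+=d$, $a_-=0$ yields $d\vartheta\le1$.
\end{proof}

\begin{proposition}[Parametric conditions]\label{prop:explicit}
Let $K_p>\eta\xi\tau/R$. Then $F_s(0,0)>0$, and $A_0$ has property (i). In case (Q), Assumption~\ref{ass} holds if and only if
\[
\im\Theta(0)>0\quad\text{and}\quad\im\Theta(2d)>0 .
\]
In case (N), it holds for all small $d$ if $\im\Theta(0)>0$.
\end{proposition}
\begin{proof}
Let $\lambda\ge0$ and $\re s\ge0$. Put $\mathsf K=\operatorname{diag}(L,C,L_\ell)$, $\mathsf D=\operatorname{diag}(R,G,R_\ell)$ and $\mathsf M=(s\pm j\omega^*)\mathsf K+\mathsf D+\mathsf S$, where $\mathsf S$ is skew-symmetric and tridiagonal with superdiagonal $(1,\sqrt\lambda)$. Then $\Delta_\pm=\det\mathsf M$ and $Y_\pm=e_1^\top\mathsf M^{-1}e_1$. The Hermitian part of $\mathsf M-\mathsf D$ is positive semidefinite. Hence $\Delta_\pm\ne0$, $\re Y_\pm\ge0$ and $\norm{\mathsf D^{1/2}\mathsf M^{-1}\mathsf D^{1/2}}_2\le1$. It follows that $|\partial_sY_\pm|=|e_1^\top\mathsf M^{-1}\mathsf K\mathsf M^{-1}e_1|\le\tau/R$. By \eqref{eq:chi}, for $s\ne0$,
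\[
\re\frac{F(s,\lambda)}s\ge K_p-\frac{\eta\xi\tau}R+F(0,\lambda)\re\frac1s .
\]
Taking $\lambda=0$ proves the first assertion. Next, $Y_+(0,\lambda)-Y_+(0,0)=\lambda/\Theta(\lambda)$, so
\[
F(0,\lambda)=\eta\xi\lambda\,\im\Theta(\lambda)/|\Theta(\lambda)|^2 .
\]
If $F(0,\lambda)>0$, then $F(\cdot,\lambda)$ has no zero with $\re s\ge0$. If $F(0,\lambda)\le0$, then it has a zero $s\ge0$, because $F\to+\infty$ along the real axis. Condition (A2) says that $\im\Theta(0)\ne0$. Since $\Theta$ is affine, this proves the equivalence in case (Q).

In case (N) with small $d$, only the root \eqref{eq:root} can leave the open left half-plane. On the disc, $|\lambda|^2\le2d\re\lambda$, so $\psi_1\re s\le-(1-O(d))\re\lambda$. Here $\psi_1=F_s(0,0)/F_\lambda(0,0)>0$. This gives (A1), and (A3) is clear for small $d$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:long}]
Until $d$ is fixed, constants are independent of small $d$. By \eqref{eq:ss} and $\norm\Lap_\infty\le2d$, every steady state has $\hat p_k^*=O(d)$ and $\hat v_k^*=v^0+O(d)$.

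Let $\mathsf l^\top A_0=0$ and $\mathsf l^\top e_1=1$. By Proposition~\ref{prop:explicit}, $\mathsf l^\top h$ is the limit of $\dot\theta$ in $\dot y=A_0y+h$ for constant $h$. Suppose that $h$ adds a constant $u\in\mathbb C$ to the right side of \eqref{eq:p}. Then $\hat p\to u/Z_\ell$, which adds $u/(\kappa Z_\ell)$ to the filter current. The computation leading to \eqref{eq:chi} gives
\[
\mathsf l^\top h=-\frac{\eta\mu}{2F_s(0,0)}\re\frac u{\kappa Z_\ell}.
\]
An angle deviation $\theta$ produces $u_k=-j\sum_la_{kl}e^{j(\gamma_l^*-\gamma_k^*)}\hat v_l^*(\theta_l-\theta_k)$. Replacing $\hat v_l^*$ by $v^0$ leads to the Laplacian $\tilde\Lap$ with weights
\[
\tilde a_{kl}=\frac{\eta\xi}{F_s(0,0)|\kappa^2Z_\ell|}\,a_{kl}\sin(\varphi+\gamma_k^*-\gamma_l^*).
\]
For $\gamma_0<\min\{\varphi,\pi-\varphi\}$, these weights lie between fixed positive multiples of $a_{kl}$. So $\tilde\Lap/d$ falls under case (N), with a degree bound independent of $d$. Build $P$ and $\norm\cdot_{1/2}$ from it, for the scalar data $A(\lambda)=-\lambda$. These data have $\chi=s+\lambda$ and $\vartheta=0$, so they satisfy Assumption~\ref{ass}. In this norm,
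\[
J=I\otimes A_0+O(d),\qquad(I\otimes\mathsf l^\top)J(I\otimes e_1)=-\tilde\Lap+O(d^2).
\]

Let $\Pi^0=I\otimes e_1\mathsf l^\top$, and let $\Pi$ be the Riesz projection of $J$ for a small fixed circle around $0$. A Neumann series gives $\Pi=\Pi^0+O(d)$. The real matrix $U=\Pi\Pi^0+(I-\Pi)(I-\Pi^0)$ satisfies $U=I+O(d)$, $U\Pi^0=\Pi U$ and $U\ee=\ee$. Thus $U^{-1}JU$ commutes with $\Pi^0$ and splits into a slow block $J_1$ and a fast block $J_2$. Since $\Pi^0$ annihilates $I\otimes A_0$ on both sides, $J_1=-\tilde\Lap+O(d^2)$. Also $J_1\one=0$. The block $J_2$ is an $O(d)$ perturbation of copies of a fixed Hurwitz matrix, so $\norm{e^{tJ_2}}_{1/2}\lesssim e^{-ct}$.

Now fix $d$ so small that Proposition~\ref{prop:lin} applies to $J_1/d$. Then $J$ has property (i). Take the resulting $Q$, with delay $T/d$ in the original time. Write $U^{-1}y=\phi\otimes e_1+y^{(2)}$ with $\Pi^0y^{(2)}=0$. Proposition~\ref{prop:lin} gives $\norm\phi_\infty+[\nabla\phi]\lesssim\norm h_Q$. The boundedness of $W(\frac12)$ gives $\norm{y^{(2)}}_Q\lesssim\norm h_Q$. Since $(U-I)\ee=0$, the bound \eqref{eq:grad} yields $[y-\phi\otimes e_1]\lesssim\norm h_Q$. Now \eqref{eq:E} gives \eqref{eq:gain}, and Proposition~\ref{prop:nl} applies.

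If $\gamma_0>\min\{\varphi,\pi-\varphi\}$, take two nodes with $a_{12}=d$, $a_{21}=d^2$ and admissible angles such that $\sin(\varphi+\gamma_1^*-\gamma_2^*)<0$. The same expansion, in any matrix norm, gives $\operatorname{tr}J_1=-\tilde a_{12}+O(d^2)>0$ for all small $d$. So (i) fails, and the families $\mathfrak N(d)$ are nested.
\end{proof}

\subsection{The results in context}
The smallness in Theorem~\ref{thm:main} is imposed line by line. In case (Q), it follows from small line angles. Indeed, $v^*=f(\Lap)v^0e^{j\gamma^*}$, where $f=\Theta(0)/\Theta$ is analytic near $[0,2d]$ because $\Theta=\kappa\Delta_+(0,\cdot)$. Applying Lemma~\ref{lem:graph}(a) and \eqref{eq:grad} to $f(\Lap)-I$ bounds the line currents by a constant times the largest line angle. Loop flows and an arbitrarily large total angle spread are thus admitted.

We have not used the Riccati certificate of \cite[Sec.~V-A]{js}, because its Assumptions 2--4 cannot hold together. By the strict bounded real lemma, Assumptions 2 and 4 there give a positive definite solution of the strict Riccati inequality. A Schur complement then makes the system matrix Hurwitz, whereas Assumption 3 gives it a kernel.

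Our results have limits. They are local, and we have not computed $\delta$, $\varepsilon$, $M$ or the threshold $d$ in Theorem~\ref{thm:long}. All lines share one ratio $R_\ell/L_\ell$. Heavily loaded short lines are not covered; for them, \cite[Thm.~IV.3]{js} still gives its network-dependent conclusion whenever its eigenvalue assumption holds.

\section{Numerical example}\label{sec:ex}
We evaluate the formulas for the parameters in \cite[Table~I]{js}, in SI units:
\begin{gather*}
v_{dc}^*=1000,\quad C_{dc}=10^{-3},\quad K_p=0.099,\quad\eta=3.142\cdot10^{-4},\quad\mu=0.33,\\
R=R_\ell=0.2,\quad L=5\cdot10^{-4},\quad L_\ell=5\cdot10^{-5},\quad C=10^{-5},\quad G=0.1 .
\end{gather*}
The table does not list $\omega^*$, and we take $\omega^*=100\pi$. Then $\kappa\approx1.0195+0.0163j$ and
\[
\eta\xi\tau/R\approx1.07\cdot10^{-4}<K_p,\qquad\arg(\kappa^2Z_\ell)\approx0.110,\qquad\arg(\kappa Z_R)\approx0.682 .
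\]
Hence $\im\Theta(\lambda)>0$ for all $\lambda\ge0$. By Proposition~\ref{prop:explicit}, Theorem~\ref{thm:main}(a) applies to every family $\mathfrak Q(d,\nu)$. Diagonalizing $\Lap$ shows moreover that the eigenvalue assumption of \cite{js} holds at zero flow on every connected graph.

Implicit differentiation of $F(s,-\psi(s))=0$ gives, with derivatives taken at $(0,0)$,
\[
\vartheta=\frac{F_{ss}F_\lambda}{F_s^2}-\frac{2F_{s\lambda}}{F_s}+\frac{F_{\lambda\lambda}}{F_\lambda}\approx0.001-2.55+10.04\approx7.5 .
\]
On complete binary trees with unit ratings, the vector $u_k=e^{j\omega\,\mathrm{depth}(k)}$ makes \eqref{eq:ellipse} visible with $a_+=2$ and $a_-=1$. Since $\vartheta>3$, formula \eqref{eq:curv} gives a zero with $\re s>0$ for small $\omega\ne0$. By the proof of Theorem~\ref{thm:main}(b), these trees admit no common overshoot bound, although each of them is locally asymptotically stable. The growth condition in case (Q) therefore cannot simply be dropped.

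\section{CONCLUSIONS}
For a lossy full-order network built from scaled copies of one converter and one line, a single polynomial decides, up to boundary cases, whether steady states with small line currents have a common radius of attraction and overshoot bound. It is tested on a disc for arbitrary networks of bounded weighted degree, and on an interval for identical units on graphs of at most quadratic growth. For long lines, under explicit damping and impedance conditions, the admissible line angles have a sharp limit. Numerical values for the constants, strongly heterogeneous designs and heavily loaded short lines are left open.

\end{document}
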